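# Distributed Risk-Averse ω-regular Control: The Long-Run Level Is Computable When Runs Cannot Stall

Claude

*Autonomous unpublished manuscript*

## Abstract

If a system can fail at any time, every controller violates an infinite-horizon specification almost surely. Ehlers, Moarref and Topcu proposed to rank controllers by the probability $p$ of getting from one *goal* to the next, where reaching infinitely many goals must imply the specification. They solved this problem for one controller that sees the state.

We consider any number of controllers with private, partial observations, acting against chance and a fully informed adversary under a parity specification. We require that after every goal, $m$ further goals follow with probability at least $\gamma p^m$, for all $m$. For every fixed rational $\gamma\in(0,1]$, including the original choice $\gamma=1$, no algorithm approximates the optimal $p$. Yet its supremum over $\gamma$ can be computed to any precision, together with near-optimal finite-state controllers. This holds for every finite system and every information structure, provided that the expected time until the next goal candidate or failure is bounded, as it is when every step may fail. For one controller, fixed precision and a fixed bound on that time, inputs of size $L$ take time $2^{O(\log^2L)}$. The exponent 2 is optimal under the Exponential Time Hypothesis.

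## 1 Introduction

An $\omega$-regular specification describes a task that never ends, such as patrolling a building or answering requests. No physical system performs such a task forever. If every step carries some risk of a crash, the probability of satisfying the specification is zero for good and bad controllers alike.

Ehlers, Moarref and Topcu [16] found a way to tell them apart. A policy declares some of its histories to be *goals*, in such a way that every run with infinitely many goals satisfies the specification. The policy is $p$-risk-averse if each goal is followed by another one with probability at least $p$.

One of their case studies has two robots carrying an item, steered by a single policy that knows the entire state. Real robots have their own noisy sensors and limited means of communication. For the classical criteria, such restrictions rule out general algorithms. The optimal satisfaction probability cannot be approximated even for one partially informed controller [25], and sure satisfaction is undecidable for two [27, 14].

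In this paper, we show that counting goals leads to a criterion that is computable for *all* information structures. A $p$-risk-averse policy reaches $m$ further goals with probability at least $p^m$. We ask for $\gamma p^m$ instead, where $\gamma>0$ depends on neither $m$ nor the history. The *long-run level* $\rho$ is the supremum of the achievable values of $p$. Our results for finite systems are as follows.

* **Computability.** Suppose that the expected time until the next goal candidate or failure is at most $T<\infty$. For any number of controllers, a fully informed adversary and any parity specification, $\rho$ can be approximated to any precision, and finite-state controllers that come this close can be constructed (Theorem 1). Without an adversary, they can be deterministic (Theorem 2).
* **Complexity.** For one controller, fixed precision and bounded $T$, the time is $2^{O(\log^2L)}$. Under the Exponential Time Hypothesis, the exponent 2 cannot be lowered (Theorem 4).
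* **Necessity of the restrictions.** Approximation becomes impossible if $\gamma$ is fixed in advance (Theorem 3) or if $T=\infty$ is allowed. Comparing $\rho$ exactly with a threshold is undecidable (Proposition 2).

The controllers that we construct are optimistic about their own knowledge. Every $n$ steps, each of them guesses a short summary of the hidden past and acts as if the guess were right. Goals are claimed only as long as all guesses have been right. The cost of guessing is spread over the goals in the $n$ steps. The main work is to show that a summary of logarithmic length suffices, even though an adversary is present and the specification has to hold on individual runs of probability zero.

The criterion measures how fast the chance of success decays. The constant $\gamma$ of the computed controllers can be very small, and we make no claim about it.

## 2 Related Work

Goal labelings and risk-averseness levels are due to [16]. That work assumes full observation and lists stochastic games as a future direction.

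For partially observable MDPs, reachability values are inapproximable [25], and it is undecidable whether a Büchi objective can be met with positive probability [5]. Positive results restrict the information structure. They cover revealing models [6, 2], hidden games with a Doeblin condition [12], observable models over finite horizons [20], and distributed architectures without information forks [19]. We impose no such restriction.

Without liveness requirements, the decay rate of the survival probability is a risk-sensitive growth rate [22]. Under full observation it is closely related to entropy games [3]. For one blind controller it is a joint spectral radius, which is approximable [7, 9] although threshold comparison is undecidable [10]. The observation that a bounded loss per long block hardly affects a growth rate comes from this setting. Our contribution concerns $\omega$-regular specifications for teams of controllers facing an adversary. Guessing in place of communication is also a familiar device; see [4] for a recent use.

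Our auxiliary games follow Martin's idea of letting a player promise values [26], which also underlies obligation games [13]. Lemma 4 adapts the recursion of Chatterjee and Doyen for energy parity games [11]. The proof of Theorem 3 combines a chain of indistinguishable histories, as in [14], with the path case of the Lovász local lemma [18]. The reduction for Theorem 4 is modeled on birthday repetition [1]; a similar lower bound for a different planning problem appears in [20].

## 3 Preliminaries

**Systems.** A *system* has a finite state set $S$, an initial state $s_0$, and a failure outcome $\bot\notin S$. There are $k$ controllers. Controller $i$ has a finite action set $A_i$ and an observation function $o_i:S\to O_i$. The adversary has a finite action set $B$. For $a\in A=A_1\times\dots\times A_k$ and $b\in B$, the rational distribution $P(s,a,b)$ over $S\cup\{\bot\}$ gives the successor of $s$. A run ends when it reaches $\bot$. States may store sensor readings and messages, so noise and communication are covered.

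The specification consists of a coloring $C:S\to\{0,\dots,d\}$ and a set $F\subseteq S$ of *goal candidates*. An infinite sequence of colors is *accepting* if the largest color that occurs infinitely often is even. Every $\omega$-regular specification takes this form after a product with a deterministic parity automaton. In [16], the goal candidates are the even-colored states. The choice $F=S$ counts time steps.

We write $L\ge2$ for the input size, with $P$ listed explicitly and colors in unary. The symbol $\log$ denotes the binary logarithm.

**Policies.** A *policy* $f$ gives each controller a countable memory set $Q_i$ with an initial element, and a map $f_i$ from $Q_i\times O_i$ to finitely supported distributions over $A_i\times Q_i$. In each step, the controllers independently draw their actions and new memory values, and the adversary simultaneously chooses $b$. The policy is *finite-state* if all $Q_i$ are finite.

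A *history* records the states, memory values and actions of a possible run that has not failed. The initial history is $u_0$. We put $I(u)=1$ if $u$ ends in $F$, and $I(u)=0$ otherwise. An *adversary strategy* $\tau$ maps histories to $B$. We write $\Pr_u^\tau$ and $\mathbb E_u^\tau$ for the run continued from $u$, and $\mathbb E_{u,b}$ for one step with adversary action $b$. Failed runs contribute zero to expectations of functions of histories.

**Waiting time.** Let $\varphi(s)$ be the maximal expected number of steps from $s$ until the run next enters $F\cup\{\bot\}$, when one fully informed agent chooses all actions. The *waiting time* is $T=\max_s\varphi(s)$. It is finite unless the run can *stall*, that is, be kept in some subset of $S\setminus F$ forever. If it is finite, it is computable by linear programming, and

$$\varphi(s)\ \ge\ 1+\sum_{t\in S\setminus F}P(s,a,b)(t)\,\varphi(t)\qquad\text{for all }s,a,b.\tag{1}$$

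If every step fails with probability at least $\delta$, then $T\le1/\delta$. If $F=S$, then $T=1$ for every system.

**Games.** Our auxiliary games have a finite vertex set $V$, with finitely many *moves* at each vertex. A move is a nonempty set of *options* $(t,c,w)$, each with a target vertex, a color and an integer weight. In a round, Eve picks a move and Adam picks one of its options. Eve loses if she has no move. She *wins* if she can make every play infinite and accepting. She wins *with finite credit* if, in addition, the weights of all prefixes of these plays have a common lower bound.

We use three known results.

* **(F1)** Suppose that every vertex has a move. Eve has a positional strategy under which all cycles are nonnegative, from every vertex at which she can keep the prefix weights bounded below. From every other vertex, Adam has a positional strategy under which all reachable cycles are negative [17].
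* **(F2)** Consider a game without weights whose moves at each vertex form an upward-closed family of subsets of $V\times\{0,\dots,d\}$. Eve wins positionally wherever she wins. Her winning region is computable with $2^{O(\log^2(|V|(d+2)))}$ steps and membership tests [21].
* **(F3)** Finite two-player zero-sum game trees with chance and perfect recall can be solved in time polynomial in their size [24].

## 4 Problem Definition

**Definition 1.** A *goal labeling* for a policy is a set $G$ of histories that end in $F$. It is *sound* if every infinite history with infinitely many prefixes in $G$ is accepting.

Let $p\in[0,1]$ and $\gamma\in(0,1]$. The policy is *$(p,\gamma)$-risk-averse* if it has a sound goal labeling such that

$$\Pr\nolimits_u^\tau(\text{at least }m\text{ goals occur after }u)\ \ge\ \gamma p^m$$

for all $u\in G\cup\{u_0\}$, all adversary strategies $\tau$, and all $m\ge1$.

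For $\gamma=1$, the case $m=1$ implies all others, and we recover the probability requirement of [16]. That paper enforces soundness through goal colors, whereas we require it directly. The labeling serves the analysis only, so the controllers need not know when a goal occurs.

**Definition 2.** Let $\rho_\gamma$ be the supremum of all $p$ for which a $(p,\gamma)$-risk-averse policy exists. The *long-run level* is $\rho=\sup_{\gamma>0}\rho_\gamma$.

**Example 1.** Two robots carry an item around a circuit, and completed laps are the goal candidates. In each lap, a fair coin blocks one of two gaps. Each robot has its own sensor, and the sensors are independently correct with probability $0.9$. The robots cannot communicate, and they crash unless both choose the free gap. Following the sensors is optimal, so $\rho=\rho_1=0.81$.

If the coin is tossed only once, always going left is $(1,\frac12)$-risk-averse, and $\rho=1$. The long-run level thus charges for information that is needed again and again, and moves one-time losses into $\gamma$.

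## 5 Computing Distributed Risk-Averse Policies

**Theorem 1.** *Given a system with waiting time $T<\infty$ and a rational $\varepsilon\in(0,1)$, one can compute a number $r$ with $r\le\rho\le r+\varepsilon$ and a finite-state policy that is $(r,\gamma)$-risk-averse for some $\gamma>0$.*

*Put $\Lambda=\log(LT/\varepsilon)$. The running time is $2^{O((T/\varepsilon)\Lambda^2)}$ for one controller, and $2^{2^{O((kT/\varepsilon)\Lambda^2)}}$ for $k$ controllers.*

We first replace Definition 1 by a local inequality. We then turn arbitrary policies into strategies for a finite game, and strategies for that game into finite-state policies.

### 5.1 Certificates

**Definition 3.** Let $z,y\ge1$. A *$(z,y)$-certificate* for a policy is a bounded function $h\ge0$ on histories, with $h(u_0)>0$, such that:

* **(C1)** $h(u)\le y\,\mathbb E_{u,b}\big[z^{I(u')}h(u')\big]$ for all $u$ and $b$, where $u'$ is the next history.
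* **(C2)** Every infinite history with $h>0$ on all its prefixes is accepting.

The factor $z$ rewards goal candidates, and $y$ is a subsidy per step that will pay for guessing. Setting $h$ to zero on all extensions of its zeros preserves both conditions. We always assume that this has been done.

**Lemma 1.** *A $(p,\gamma)$-risk-averse policy with $p>0$ has a $(z,1)$-certificate for every $z>1/p$.*

*Proof.* Fix $m$ with $\gamma p^m>z^{-m}$, and let $u\in G\cup\{u_0\}$. The probability of $m$ further goals within $t$ steps depends on finitely many values of $\tau$. As $t$ grows, it increases to a limit above $z^{-m}$. The strategies $\tau$ form a compact product space, so there is a deadline $t_u$ at which this probability exceeds $z^{-m}$ for all $\tau$.

Cut each history into *attempts*, the first of which starts at $u_0$. An attempt that starts at $u$ succeeds if $m$ further goals occur within $t_u$ steps. The next attempt then starts at the last of these goals. Once an attempt has missed its deadline, put $h=0$. Otherwise, if the current attempt has collected $j<m$ goals at history $v$, put

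$$h(v)=z^{m-j}\min_\tau\Pr\nolimits_v^\tau(\text{the current attempt succeeds}).$$

Then $h\le z^m$, and $h\ge1$ whenever an attempt starts.

For (C1), note that the minimum at $v$ is at most the $\mathbb E_{v,b}$-average of the minima at the successors, where success counts as 1. If the successor is not a goal, the exponent $m-j$ is unchanged. If it is a goal, the exponent drops by one, which the factor $z^I=z$ restores. If that goal completes the attempt, we also use $h\ge1$ for the new attempt.

Finally, on an infinite history with $h>0$ throughout, all attempts succeed. It has infinitely many goals, which gives (C2). ∎

For the converse, we trade the subsidy per step for a small loss per goal.

**Lemma 2.** *Let $T<\infty$, $\eta\in(0,1]$ and $y\le e^{\eta/(4T)}$. If a policy has a $(z,y)$-certificate with finitely many values, it is $(z^{-1-\eta}2^{-\eta},\gamma)$-risk-averse for some $\gamma>0$.*

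*Proof.* For a history $u$ ending in $s$, put $\psi(u)=T+\varphi(s)\le2T$. By (1),

$$\mathbb E_{u,b}\big[2^{-I(u')}\psi(u')\big]\ \le\ T+\varphi(s)-1\ \le\ e^{-1/(2T)}\psi(u).$$

Let $\hat h=h^{1+\eta}\psi^{-\eta}$ and $\hat z=z^{1+\eta}2^\eta$. Then

$$z^Ih=(\hat z^I\hat h)^{1/(1+\eta)}\,(2^{-I}\psi)^{\eta/(1+\eta)}.$$

Condition (C1) and Hölder's inequality give

$$h(u)^{1+\eta}\le y^{1+\eta}\;\mathbb E_{u,b}\big[\hat z^{I(u')}\hat h(u')\big]\;e^{-\eta/(2T)}\psi(u)^\eta.$$

As $y^{1+\eta}\le e^{\eta/(2T)}$, we obtain $\hat h(u)\le\mathbb E_{u,b}[\hat z^{I(u')}\hat h(u')]$.

Let $G$ consist of the histories with $I=1$ and $h>0$. This labeling is sound by (C2). Start at any $u$ with $h(u)>0$, fix $\tau$, and let $N$ count the later visits to $F$. Then $\hat z^N\hat h$ is a submartingale. Stop it at failure or at the $m$-th visit. The stopped process is bounded, and it stops almost surely because $T<\infty$. Its final value is positive only if all $m$ visits occurred and were goals. Hence

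$$\hat h(u)\le\hat z^m\cdot\max\hat h\cdot\Pr\nolimits_u^\tau(\text{at least }m\text{ goals occur after }u).$$

Take $\gamma$ to be the least positive value of $\hat h$ divided by the largest. ∎

### 5.2 The block game

Fix $z\ge1$ and a block length $n$. For a block $s,s_1,\dots,s_n$ of a run, let $N$ count the visits to $F$ among $s_1,\dots,s_n$. The *outcome* of the block is $(s_n,c)$, where $c$ is the largest color among $s_1,\dots,s_n$.

A *plan* tells each controller, for one block, which distribution over actions to use after each sequence of its own observations and actions in that block. Put $D=2n\max_i|A_i|$. In a *grid plan*, every action probability is a positive multiple of $1/D$. If $k\ge2$, we call the grid plans *admissible*. If $k=1$, all plans are admissible.

For a plan $\sigma$ and a function $g\ge0$ on outcomes, define

$$\Phi_s(\sigma,g)=\min_\tau\mathbb E\big[z^Ng(\text{outcome})\big].$$

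Here the block starts in $s$, and $\tau$ sees its past states and actions.

Let $\pi$ be the least positive transition probability. Let $W$ be the least integer with

$$2^W\ge2^{k+1}z^n\qquad\text{and}\qquad2^W\ge(D^k/\pi)^n.$$

**Definition 4.** The *block game* has vertex set $S$. A move at $s$ is a partial function $w$ from outcomes to $\{-W,\dots,W\}$ such that $\Phi_s(\sigma,2^{-w})\ge2^{-k-2}$ for some admissible plan $\sigma$. Here $2^{-w}$ is zero outside the domain of $w$. The options of the move are the triples $(t,c,w(t,c))$.

**Lemma 3.** *Fix a policy and a history $u$ ending in $s$, and let $u'$ range over its $n$-step extensions. Let $h\ge0$ satisfy*

$$0<h(u)\le\min_\tau\mathbb E_u^\tau\big[z^Nh(u')\big].$$

*Then there is a move $w$ at $s$ such that every $(t,c)$ in its domain is the outcome of some $u'$ with $h(u')>0$ and $w(t,c)\ge\log\big(h(u)/h(u')\big)$.*

*Proof.* Let $g(t,c)$ be the maximum of $h(u')/h(u)$ over the finitely many extensions with outcome $(t,c)$, or zero if there is none.

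We first find a plan. Start each controller with the memory value it has at $u$. Take the conditional distribution of its next action given its observations and actions within the block, choosing arbitrarily where this is undefined. The resulting plan $\sigma'$ gives each controller the same distribution of action sequences on every observation sequence. The controllers randomize independently. So against any adversary that ignores memory values, $\sigma'$ and the policy induce the same distribution of states and actions. Therefore $\Phi_s(\sigma',g)\ge1$.

Next, round each distribution $\alpha$ over $A_i$ in $\sigma'$. Give action $a$ the probability

$$\max\{1,\lceil(D-|A_i|)\alpha(a)\rceil\}/D.$$

These numbers sum to at most 1, and we assign the remainder to any action. Each probability is multiplied by at least $1-1/(2n)$, and $(1-1/(2n))^n\ge1/2$. We obtain a grid plan $\sigma$ with $\Phi_s(\sigma,g)\ge2^{-k}$.

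Define $w$ on the outcomes with $g\ge2^{-W}$ by

$$w=\max\{-W,\lceil-\log g\rceil\}.$$

Then $w\ge-\log g$, so the maximizers in the definition of $g$ are the required extensions.

To see that $w$ is a move, fix $\tau$. Under $\sigma$ and $\tau$, every outcome of positive probability has probability at least $(\pi/D^k)^n\ge2^{-W}$. If such an outcome has $w=-W$, it alone contributes at least 1 to $\mathbb E[z^N2^{-w}]$. Otherwise, $2^{-w}\ge g/2$ on all outcomes of positive probability in the domain. The outcomes outside the domain contribute at most $z^n2^{-W}\le2^{-k-1}$ to $\mathbb E[z^Ng]$. Thus

$$\mathbb E[z^N2^{-w}]\ge\tfrac12\big(2^{-k}-2^{-k-1}\big)=2^{-k-2}.\qquad∎$$

**Corollary 1.** *If $\rho>1/z$, then for every $n$, Eve wins the block game from $s_0$ with finite credit.*

*Proof.* Lemma 1 provides a policy with a $(z,1)$-certificate $h$. Eve maintains a history $u$ with $h(u)>0$, starting from $u_0$. Iterating (C1) gives the hypothesis of Lemma 3. She plays the move from that lemma and replaces $u$ by the extension that belongs to Adam's choice. By (C2), the play is accepting. The lower bounds on the weights telescope, so every prefix has weight at least $\log(h(u_0)/\sup h)$. ∎

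### 5.3 Bounding what must be guessed

Eve's strategy may store an unbounded amount of accumulated weight. A bonus of one unit per round lets us bound this amount, independently of the number of moves.

**Lemma 4.** *Consider a game with vertex set $V$, colors at most $d$, and weights in $[-W,W]$. Suppose that Eve wins from $v$ with finite credit. After all weights are increased by 1, she has a winning strategy from $v$ under which every infix of every play has weight at least $-3(d+1)|V|W$.*

*Proof.* Winning with finite credit is inherited by the continuations of a strategy. We may therefore delete the vertices where Eve does not win in this sense, and all moves that can lead to them. We now assume that she wins with finite credit everywhere and use induction on $d+|V|$. The case $V=\emptyset$ is trivial.

The *deficit* of a finite play is the largest loss, in the increased weights, over its suffixes, including the empty one. We must keep it at most $3(d+1)|V|W$.

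*Case 1: $d$ is even.* Let $R$ be the set of vertices from which Eve can force an option of color $d$. She can do so within $|V|$ rounds. Every move at a vertex outside $R$ has an option with a color below $d$ and a target outside $R$. Keeping only these options gives a subgame on $V\setminus R$, which is empty if $d=0$. Only Adam has been restricted, so Eve wins the subgame everywhere with finite credit. Induction gives strategies with deficit at most $3d|V|W$.

By (F1), Eve also has a positional strategy in the whole game whose cycles have nonnegative original weight. Any $\ell$ consecutive rounds of it have increased weight at least $\ell-|V|W$.

Starting with deficit zero, Eve repeats three phases.

1. If the vertex is outside $R$, follow the strategy for the subgame until Adam picks a deleted option.
2. Unless phase 1 ended with color $d$, force an option of color $d$.
3. Follow the positional strategy until the deficit is zero.

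Phase 3 ends because its weight would otherwise tend to infinity. The deficit never exceeds

$$3d|V|W+W+|V|W+|V|W\le3(d+1)|V|W.$$

A play either stays in phase 1 from some point on, or sees color $d$ infinitely often. In both cases it is accepting.

*Case 2: $d$ is odd.* Let $U$ be the set of vertices from which Eve wins with finite credit without ever allowing color $d$. If $U$ were empty, every continuation of a winning strategy would allow color $d$, and Adam could produce it infinitely often. So $U\ne\emptyset$. Keep the moves at $U$ whose options all have targets in $U$ and colors below $d$. Eve wins this subgame everywhere with finite credit, and induction applies.

Let $R\supseteq U$ be the set of vertices from which she can force a visit to $U$. This takes at most $|R|-1$ rounds. Deleting the options with targets in $R$ gives a smaller subgame on $V\setminus R$. As in Case 1, induction applies to it.

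Eve follows the strategy for $V\setminus R$ until the play enters $R$, then moves to $U$, and follows the strategy for $U$ forever. Every play is accepting. The deficit is at most

$$3(d+1)(|V|-|R|)W+|R|W+3d|U|W\le3(d+1)|V|W.\qquad∎$$

Now put

$$H=3(d+1)|S|W,\qquad X=S\times\{0,\dots,H\},\qquad K=2^{k+3}|X|^k.$$

For $Y\subseteq X\times\{0,\dots,d\}$, let $g_Y(t,c)$ be the largest $2^{-j}$ with $((t,j),c)\in Y$, or zero if there is none.

**Definition 5.** The *promise game* has vertex set $X$ and no weights. A set $Y$ is a move at $(s,j)$ if some admissible plan $\sigma$ satisfies

$$\Phi_s(\sigma,g_Y)\ge2^{-k-3}\,2^{-j}.\tag{2}$$

**Corollary 2.** *If Eve wins the block game from $s_0$ with finite credit, she wins the promise game from $(s_0,H)$.*

*Proof.* She simulates the strategy of Lemma 4, with $H-j$ as the current deficit. If it prescribes $w$ at $(s,j)$, she plays the set $Y$ of all $((t,j'),c)$ with $(t,c)$ in the domain of $w$ and

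$$j'=\min\{H,\ j+w(t,c)+1\}.$$

Lemma 4 ensures $j'\ge0$. As $g_Y\ge2^{-j-1}2^{-w}$, inequality (2) holds. ∎

**Lemma 5.** *If Eve wins the promise game from $(s_0,H)$, some finite-state policy has a $(z,K^{1/n})$-certificate with finitely many values.*

*Proof.* Take a positional winning strategy $x\mapsto Y_x$ and plans $\sigma_x$ that witness (2). At vertices that the strategy does not reach, choose any plans.

At the start of each block, every controller draws a guess $x\in X$ uniformly at random. It then follows its own part of $\sigma_x$ for $n$ steps. It stores only this guess and its observations and actions in the block.

We define which histories of length divisible by $n$ are *on track*. The history $u_0$ is on track at $(s_0,H)$. Let $u$ be on track at $x$. An $n$-step extension of $u$ is on track at $(t,j')$ if all controllers guessed $x$ and its outcome $(t,c)$ satisfies $g_{Y_x}(t,c)=2^{-j'}$.

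Put $h(u)=2^{-j}$ if $u$ is on track at $(s,j)$, and $h(u)=0$ for all other histories of length divisible by $n$. With $y=K^{1/n}$, define $h$ inside the blocks by backward induction:

$$h(v)=y\min_b\mathbb E_{v,b}\big[z^{I(v')}h(v')\big].\tag{3}$$

Condition (C1) only needs checking at a history $u$ that is on track, say at $x=(s,j)$. There, the right-hand side of (3) equals $y^n\min_\tau\mathbb E_u^\tau[z^Nh(u')]$, where $u'$ is the history after $n$ steps. All controllers guess $x$ with probability $|X|^{-k}$. Conditioned on this event, the block follows $\sigma_x$ against some adversary strategy, and $h(u')$ is $g_{Y_x}$ of its outcome. By (2), the right-hand side is at least

$$K\,|X|^{-k}\,2^{-k-3}\,2^{-j}=h(u).$$

An infinite history with $h>0$ throughout is always on track. Its blocks form a play consistent with Eve's strategy, which gives (C2).

A positive value of $h$ is determined by the vertex at the last block boundary and the part of the history since then. So $h$ takes finitely many values. ∎

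### 5.4 The algorithm

**Algorithm 1.** Approximating the long-run level. The number $K$ depends on $z$ and $n$.

```
function ComputeLevel(system, ε)
    η ← 1/⌈2/ε⌉
    compute the waiting time T
    for p = 1, 1−η, ..., η do
        z ← 1/p
        n ← least positive integer with n ≥ (4T/η)·⌈log K⌉
        if Eve wins the promise game from (s0, H) then
            return p−η and the policy of Lemma 5
    return 0 and any finite-state policy
```

*Proof of Theorem 1.* The numbers $W$, $H$ and $|X|$ are polynomial in $n$, $L$ and $1/\varepsilon$. Hence $\log K=O(k\log(nL/\varepsilon))$. The required $n$ therefore exists, and $n=O((kT/\varepsilon)\Lambda)$. Its choice ensures $K^{1/n}\le e^{\eta/(4T)}$.

*Correctness.* If Eve wins for $p$, Lemmas 5 and 2 give a policy with level

$$p\,(p/2)^\eta\ \ge\ p-\eta\,p\ln(2/p)\ \ge\ p-\eta.$$

If she loses for $p$, Corollaries 1 and 2 give $\rho\le p$. The returned number $r$ thus satisfies $r\le\rho\le r+2\eta\le r+\varepsilon$.

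*Solving the game.* The moves of the promise game are upward closed. By (F2), it can be solved with $2^{O(\Lambda^2)}$ tests of (2).

To extract a strategy, start with $Y_x=X\times\{0,\dots,d\}$ for all $x$, and allow a set $Y$ at $x$ only if $Y\cap Y_x$ is a move. Try deleting each element of each $Y_x$ in turn, and keep the deletion if Eve still wins from $(s_0,H)$. In the end, she has a positional winning strategy that plays subsets of the $Y_x$. An element that it does not use would have been deleted, so it plays the sets $Y_x$ themselves. This takes polynomially many applications of (F2).

*Testing (2).* For $k=1$, maximizing $\Phi_s(\sigma,g_Y)$ means solving a zero-sum game tree with perfect recall of size $L^{O(n)}$. By (F3), we obtain the value and an optimal plan in time $L^{O(n)}$. For $k\ge2$, we enumerate the $2^{L^{O(n)}}$ grid plans and evaluate each by backward induction. The time bounds follow. ∎

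### 5.5 Two special cases

Without an adversary, the controllers can agree on all guesses in advance.

**Theorem 2.** *If $T<\infty$ and $|B|=1$, the policy in Theorem 1 can be chosen deterministic. Each controller then uses only an ultimately periodic clock and its observations in the current block. For $k=1$, the running time is $(LT/\varepsilon)^{O((T/\varepsilon)\log(2|A_1||O_1|))}$.*

*Proof.* Let $M_s(t,c)$ be the maximum of $\mathbb E[z^N\mathbf 1_{\text{outcome}=(t,c)}]$ over deterministic plans started in $s$. Form a graph on $X$ with an edge of color $c$ from $(s,j)$ to $(t,j')$ whenever

$$M_s(t,c)\,2^{-j'}\ge2^{-j}/K.$$

Every plan is a mixture of deterministic ones, so $\Phi_s(\sigma,g)\le\sum_{t,c}M_s(t,c)g(t,c)$. The sum has $|S|(d+1)\le|X|$ terms. Every move of the promise game therefore contains an edge of the graph. If Eve wins, the graph has an accepting infinite path from $(s_0,H)$, and hence an ultimately periodic one.

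Conversely, given such a path, let the controllers follow the maximizing plans of its edges in order. Call a history on track if all its block outcomes agree with the path. The construction in Lemma 5 again gives a $(z,K^{1/n})$-certificate, with the edge inequality supplying (C1) at block boundaries.

Algorithm 1 can thus search this graph instead of solving the game. For $k=1$, backward induction on the tree of action and observation sequences computes $M_s(t,c)$ in time $(2|A_1||O_1|)^n$ times a polynomial. ∎

For Büchi specifications, the long-run level can be described without goal labelings. Let $v_m$ be the supremum over policies of the probability, against the worst adversary, of at least $m$ visits to $F$ after time zero.

**Proposition 1.** *Suppose that $T<\infty$ and that every run with infinitely many visits to $F$ is accepting. Then $\rho=\lim_m v_m^{1/m}$.*

*Proof.* All labelings are sound, so we may set all colors to 0. Definition 1 gives $\rho\le\liminf v_m^{1/m}$. Now let $\limsup v_m^{1/m}>1/z$. We show that for every $n$, Eve wins the block game with finite credit. Corollary 2 and Lemmas 5 and 2 then give $\rho\ge1/z-\eta$ for all $\eta>0$.

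Suppose that she does not. Treat vertices without moves as loops of weight $-1$. By (F1), Adam can keep all prefix weights at most $|S|W$ and make them tend to $-\infty$.

Choose $m>n$ and a policy that guarantees $m$ visits with probability above $2^{|S|W}z^{n-m}$. For a history $u$ with $j<m$ visits, put

$$h(u)=z^{m-j}\inf_\tau\Pr\nolimits_u^\tau(\text{at least }m\text{ visits in total}).$$

Lemma 3 applies as long as $j<m-n$, and Eve plays as in Corollary 1. If $j<m-n$ forever, the prefix weights stay at least $\log(h(u_0)/z^m)$. Otherwise, at the first block boundary with $j\ge m-n$ we have $h\le z^n$, and the prefix weight exceeds $|S|W$. Both cases contradict Adam's guarantee. ∎

## 6 Limits of the Approach

We first show that the constant $\gamma$ cannot be prescribed. In particular, the case $\gamma=1$ of [16] does not extend to teams, even approximately and with randomization.

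**Theorem 3.** *Fix a rational $\gamma\in(0,1]$. No algorithm distinguishes systems with $\rho_\gamma\ge1/2$ from those with $\rho_\gamma\le0.49$. This holds for two controllers and an adversary, with $F=S$, all colors 0, and failure probability at least $1/2$ in every step.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles the plane [8]. We use the tiles as the controllers' actions. Controller 1 owns the odd columns, and controller 2 the even ones. The adversary can *wait*, *start* or *quit*.

If it first plays *start* at time $j-1$, the owner of column $j$ receives a signal at time $j$, and the other controller receives one at time $j+1$. Later *start* actions have the same effect as *wait*. A controller observes only whether its signal has arrived. If it arrived at time $i$, its action at time $t\ge i$ is read as the tile at $(i,t)$.

The system fails if two consecutive tiles of one controller do not match vertically, or if the two current tiles do not match horizontally. This needs only finitely many states. In the absence of a mismatch, a step fails with probability $1/2$. The action *quit* instead leads to a final state with probability $\gamma/2$ and fails otherwise. The final state loops with probability $1/2$ and fails otherwise.

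Following a tiling of the plane, with all histories as goals, is $(\frac12,\gamma)$-risk-averse. Conversely, suppose that some policy is $(0.49,\gamma)$-risk-averse. We construct a tiling.

*Most random choices lead to goals.* Call a history *good* if it is in $G\cup\{u_0\}$ and contains no *quit*. Fix a good history and $b\in\{\textit{wait},\textit{start}\}$. The controllers' draws of actions and memory values determine at most one successor history. Let $x$ be the probability, over these draws, that it exists and is a goal. Against an adversary that plays $b$ and then quits, two further goals have probability at most

$$\gamma\big(x/4+(1-x)/8\big).$$

Hence $x\ge8\cdot0.49^2-1>7/8$. Call the draws *bad* if they fail to give a goal for one of the two values of $b$. This has probability at most $1/4$.

*Choosing draws consistently.* At time $t$ we maintain memory values $q_1,\dots,q_{t+2}$ and good histories $u^1,\dots,u^{t+1}$ of length $t$. In $u^j$, the owners of columns $j$ and $j+1$ currently hold $q_j$ and $q_{j+1}$. For $j\le t$, the first signal in $u^j$ came at time $j$, and $u^{t+1}$ has no signal. At time 0 we use $u_0$.

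The controller holding $q_i$ sees its signal exactly if $i\le t$. We can therefore draw independent pairs $\xi_i$ of an action and a memory value such that $(\xi_j,\xi_{j+1})$ is distributed as the controllers' draws at $u^j$.

Call a value of $\xi_j$ *feasible* if $\xi_1,\dots,\xi_{j-1}$ have possible values that make none of the first $j-1$ pairs bad. We claim that $\xi_j$ is feasible with probability at least $1/2$. This is clear for $j=1$. A feasible $\xi_j$ and an infeasible $\xi_{j+1}$ always form a bad pair. By independence, $\frac12\Pr(\xi_{j+1}\text{ infeasible})\le\frac14$, which proves the claim.

So we can fix all $\xi_i$ with no bad pair. Extend $u^1,\dots,u^t$ by *wait*. Extend $u^{t+1}$ by *start* and by *wait* to obtain the new $u^{t+1}$ and $u^{t+2}$. Take the new memory values from the $\xi_i$, and set $q_{t+3}=q_{t+1}$. This restores the invariant.

For $1\le i\le t$, place at $(i,t)$ the tile chosen by $\xi_i$ at time $t$. Every pair of adjacent tiles is checked in one of our histories, so the tiles match. This region contains arbitrarily large squares, and by compactness the plane can be tiled. ∎

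The remaining results concern *blind* systems. These have one controller with a single observation, no adversary, and all colors 0. Every policy is then a mixture of fixed action sequences.

**Proposition 2.** *For blind systems:*

1. *If $T=\infty$ is allowed, no algorithm distinguishes $\rho\ge3/4$ from $\rho\le1/4$.*
2. *Given a rational $r$, it is undecidable whether $\rho\le r$, even if $F=S$.*

*Proof.* (1) Let $\alpha$ be the supremum of the acceptance probabilities of a probabilistic finite automaton. No algorithm distinguishes $\alpha\ge3/4$ from $\alpha\le1/4$ [25]. Use the letters as actions, and let $s_0$ be a fresh copy of the initial state. Add an action $\#$ that leads from accepting states to $s_0$ and from all others to $\bot$. Put $F=\{s_0\}$. Repeating a word followed by $\#$ achieves its acceptance probability as the level. Every action sequence yields $m$ visits to $F$ with probability at most $\alpha^m$. So $\rho=\alpha$.

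(2) It is undecidable whether a finite set of nonnegative rational matrices has joint spectral radius at most 1 [10]. Multiply the matrices by a rational $r>0$ that makes them substochastic. Use them as transition matrices, after an initial step to a uniformly random state. By Proposition 1, $\rho$ is $r$ times the joint spectral radius. ∎

The Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [23].

**Theorem 4.** *Assume the Exponential Time Hypothesis. There is an $\varepsilon_0>0$ such that for no $\beta>0$ can $\rho$ be approximated within $\varepsilon_0$ in time $2^{O(\log^{2-\beta}L)}$. This holds for blind systems with $F=S$.*

*Proof.* By [15], a formula with $\ell$ clauses can be transformed in polynomial time into a 3-CNF formula with $m\le\ell\log^{O(1)}\ell$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least a fixed fraction $\alpha>0$ of the new clauses.

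Let $q=\lceil\sqrt m\,\rceil$, and split the variables into $q$ groups of at most $3q$ variables. The system runs in rounds of $q+1$ steps. In the first step, it draws $q$ clauses independently and uniformly. In each further step, the controller's action assigns values to one group. The state records the drawn clauses, the step number, and which drawn clauses are satisfied so far. At the end of the round, the system restarts if all of them are satisfied, and fails otherwise. We have $L=2^{O(\sqrt m\log m)}$.

If the formula is satisfiable, then $\rho=1$. Otherwise, every action sequence survives $j$ rounds with probability at most $(1-\alpha)^{qj}$. Hence

$$\rho\le(1-\alpha)^{q/(q+1)}\le\sqrt{1-\alpha}.$$

With $\varepsilon_0=(1-\sqrt{1-\alpha})/3$, an algorithm as in the statement would decide satisfiability in time $2^{o(\ell)}$. ∎

## 7 Conclusion

Goal labelings were introduced to compare controllers that are all bound to fail. We have shown that they also give a computable optimization problem for distributed $\omega$-regular control under partial observation. For finite systems whose runs cannot stall, and against a fully informed adversary, the long-run level can be approximated for every information structure, and finite-state controllers come arbitrarily close to it. Neither the condition on stalling nor the freedom to choose $\gamma$ can be dropped.

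Two questions remain. The first is the exact complexity for two or more controllers. The second concerns the constant: Theorem 3 shows that $\gamma$ cannot be preserved exactly, but leaves open whether an algorithm can preserve it up to a factor that is independent of the system.
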